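\documentclass[aps,pra,onecolumn]{revtex4-2}
\usepackage{amsmath,amssymb,amsthm,braket}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator{\Arg}{Arg}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\begin{document}

\title{Minimum time for full charging of an Ising ring quantum battery}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider a quantum battery of $N\geq3$ spins-$1/2$ on a ring with uniform Ising coupling $J$, charged from the spin-down state by a global resonant field acting along one axis of the rotating frame. An ideal delta pulse charges it instantly. We prove that every bounded control, however strong, needs a time of at least $(N-2)\pi/(4J)$ for exact full charging. This is the exact infimum when $N$ is a multiple of four, and it is within $\pi/(4J)$ of the infimum for every $N$. The average power of full charging therefore stays bounded as the ring grows. The proof rests on a sum rule which expresses the duration of a pulse-sequence through the complex zeros of its transition amplitude. For rings long compared with $1+JT$, where $T$ is the duration, we also bound the unfilled fraction of the capacity from below by an inverse power of the control bound, uniformly in $N$. This yields a nearly linear bound on the full charging time of open chains at fixed control bound. Finally, if the phase of the field is also controlled, any finite Ising network can be fully charged in an arbitrarily short time by a sufficiently strong bounded field.
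\end{abstract}

\maketitle

\section{Introduction}

A basic question about quantum batteries \cite{Alicki,Review} is how their charging time depends on the number of cells. Independent cells can be charged in parallel, with a power proportional to their number, and much effort has gone into deciding when collective effects do better \cite{Gyhm,Sun}. Spin chains are a standard many-body model \cite{Le}. In a realistic spin battery the interactions cannot be switched off, and the available control is a field of finite strength acting on all the spins together.

Optimal control theory has been applied to the charging of a qubit \cite{Mazzoncini} and, by Evangelakos, Paspalakis and Stefanatos, to an Ising-coupled pair \cite{EPS}. The latter work contains a striking feature. A delta pulse charges the pair in zero time, yet the durations found for bounded controls tend to $\pi/J$, and not to zero, as the bound increases. The authors proposed longer chains and phase control as the next problems, and later found that with phase control the full charging time of the pair does tend to zero \cite{EPS2}. A related obstruction is known in pulse design: a finite $\pi$ pulse on a spin coupled to a dynamical bath cannot be corrected to second order in its duration \cite{Pasini}.

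In this work we determine what becomes of this residual time in a many-body battery. For a ring of $N$ spins it equals $N\pi/(4J)$ up to a bounded correction, and we find it exactly when $N$ is a multiple of four. The usual arguments cannot give such a result. Speed limits based on the size of the Hamiltonian vanish for strong fields. Bounds based on the spreading of correlations \cite{BHV}, or on symmetries of the controls (see Ref.~\cite{Lujan} for the Ising ring), must also hold for a delta pulse, and the initial and final states here are product states related by one such pulse.

We use the free-fermion form of the ring \cite{LSM,Pfeuty} and the polynomial description of pulse-sequences known from magnetic resonance \cite{SLR} and quantum signal processing \cite{GSLW,Haah}. The same combination recently settled the performance of the quantum approximate optimization algorithm on the ring \cite{Marwaha,Kol}. There the resource is the number of pulses, that is, the degree of the polynomials. Here the number of pulses is unlimited and the resource is the elapsed time. The dependence of summed signal-processing phases on a choice of polynomial roots has been studied in Ref.~\cite{Renders}. Our main new tools are an exact formula for the elapsed time in terms of roots and a sharp inequality derived from it.

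The paper is organized as follows. Section~\ref{sec:problem} formulates the problem and states the results. Section~\ref{sec:hard} derives the sum rule for hard pulses, and Sec.~\ref{sec:bounded} deduces the lower bound for bounded controls. Section~\ref{sec:full} constructs matching protocols. Section~\ref{sec:energy} treats the stored energy at a given duration and Sec.~\ref{sec:phase} treats phase control. Examples are given in Sec.~\ref{sec:examples}, and Sec.~\ref{sec:conclusion} concludes.

\section{Charging an Ising ring quantum battery as an optimal control problem}
\label{sec:problem}

The battery Hamiltonian is ($\hbar=1$)
\begin{equation}
\hat H_0=\frac{\Omega_z}{2}\hat S_z+\hat H_I,\qquad
\hat H_I=\frac J2\sum_{j=1}^N\sigma_{jz}\sigma_{j+1,z},\qquad
\hat S_\alpha=\frac12\sum_{j=1}^N\sigma_{j\alpha},
\end{equation}
with $N\geq3$, $J>0$ and site $N+1$ identified with site $1$. For $\Omega_z>4J$ the spin-down state $\ket{\Downarrow}$ is the ground state and the spin-up state $\ket{\Uparrow}$ is the highest state. The capacity is their energy difference, $N\Omega_z/2$. As in Ref.~\cite{EPS}, a transverse field of real amplitude $\Omega(t)$ rotates at the Larmor frequency $\Omega_z/2$. In the rotating frame,
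\begin{equation}
\label{H}
\hat H(t)=\hat H_I+u(t)\hat S_x,\qquad u=\Omega/2,\qquad \theta(t)=\int_0^tu(t')\,dt'.
\end{equation}
A \emph{bounded control} is any bounded measurable real function $\Omega$ on $[0,T]$. \emph{Full charging} means that $\ket{\Downarrow}$ is transferred exactly to $\ket{\Uparrow}$, up to a phase. A \emph{hard pulse} of area $\theta$ is the instantaneous rotation $e^{-i\theta\hat S_x}$.

\begin{theorem}
\label{thm:time}
(a) If a bounded control fully charges the ring \eqref{H} in time $T$, then
\begin{equation}
T\geq\frac{(N-2)\pi}{4J}.
\end{equation}
(b) For every $T>T_N^+$ there is a bounded, non-negative, piecewise constant control which fully charges the ring within time $T$, where
\begin{equation}
JT_N^+=\frac{(N-2)\pi}{4}+
\begin{cases}0,&N\equiv0\pmod4,\\ \pi/N,&N\equiv2\pmod4,\\ \pi/4,&N\text{ odd}.\end{cases}
\end{equation}
\end{theorem}

The amplitude needed in (b) depends on $N$ and $T$, and we do not estimate it. Theorem~\ref{thm:time} concerns exact charging, since a strong $\pi$ pulse reaches any fixed accuracy quickly. The next result limits the accuracy. Let $\varepsilon$ be the probability that a given spin is down at time $T$. The unfilled fraction of the capacity is at least $\varepsilon$, because $\hat H_I$ is maximal on $\ket{\Uparrow}$.

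\begin{theorem}
\label{thm:energy}
There is an absolute constant $C$ with the following properties. Let $|\Omega(t)|\leq\Omega_0$ with $\Omega_0\geq J$, and put $\Lambda=1+JT$ and $K=(2+JT)\Omega_0/J$.

(a) For a ring with $N\geq C\Lambda$ we have $\varepsilon\geq K^{-C\Lambda}$.

(b) If the control fully charges the open chain of $N$ spins with uniform coupling $J$, then $N\leq C\Lambda\log K$.
\end{theorem}

Thus at fixed $T$ and $\Omega_0$ the charge per spin stays away from its maximum as $N\to\infty$. At fixed $\Omega_0/J$, an open chain needs a time $JT$ of order at least $N/\log N$. Both theorems depend on the field having a fixed axis in the rotating frame.

\begin{theorem}
\label{thm:phase}
Let $\hat H_I=\frac12\sum_{j<l}J_{jl}\sigma_{jz}\sigma_{lz}$ with arbitrary real couplings among finitely many spins, and let $\hat H=\hat H_I+u_x(t)\hat S_x+u_y(t)\hat S_y$. For every $T>0$ there are bounded piecewise constant $u_x,u_y$ which transfer $\ket{\Downarrow}$ exactly to $\ket{\Uparrow}$, up to a phase, within time $T$.
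\end{theorem}

We now reduce Eq.~\eqref{H} to two-level systems. In each sector of the conserved parity $\prod_j\sigma_{jx}$, the Jordan--Wigner transformation \cite{LSM,Pfeuty} gives
\begin{equation}
\hat H=\sum_k(J+u\cos k)\left(\tfrac12-\hat f_k^\dagger\hat f_k\right)
+u\sum_{0<k<\pi}\sin k\,\bigl(\hat f_k^\dagger\hat f_{-k}^\dagger+\text{h.c.}\bigr),
\end{equation}
where the fermions are the domain walls. The momenta are $k_m=\pi m/N$, $0\leq m<2N$, with $m$ even in one sector and odd in the other. The vacua of the two sectors are $(\ket{\Downarrow}\pm\ket{\Uparrow})/\sqrt2$.

Each pair $\pm k$ starts empty and evolves independently. Put $x=\cos k$, and write the amplitudes of the empty and the occupied pair as $a(x)$ and $g(x)\sin k$. Then
\begin{equation}
\label{two}
i\frac{d}{dt}\binom ag=\bigl[J\sigma_z+u(t)B\bigr]\binom ag,\qquad
B=\begin{pmatrix}x&1-x^2\\1&-x\end{pmatrix},\qquad B^2=1,
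\end{equation}
with $(a,g)=(1,0)$ at $t=0$. Unless a time is indicated, $a$ and $g$ denote the values at $t=T$. They are entire functions of $x$ and do not depend on $N$. With the notation $a^*(x)=\overline{a(\bar x)}$, unitarity and analytic continuation give
\begin{equation}
\label{norm}
P:=aa^*=1+F,\qquad F:=(x^2-1)gg^*.
\end{equation}
Hence $0\leq P\leq1$ on $[-1,1]$, while $P\geq1$ on the rest of the real axis. Since $B$ is triangular at $x=\pm1$,
\begin{equation}
\label{ends}
a(\pm1)=e^{-i[JT\pm\theta(T)]}.
\end{equation}

Let $x_m=\cos k_m$. The unpaired modes $k=0,\pi$ contribute the energy $(J\pm u)/2$. The final amplitudes $A_{\rm e}$, $A_{\rm o}$ of the two vacua, each evolved separately, therefore satisfy
\begin{equation}
\label{sectors}
A_{\rm e}^2=\prod_{m\text{ even}}a(x_m),\qquad A_{\rm o}^2=\prod_{m\text{ odd}}a(x_m)\qquad(0\leq m<2N).
\end{equation}
Up to a global phase, the state is always an equal-weight superposition of two products of pair states. Such states form a manifold $\mathcal M$ of dimension $2N-1$. Where the $a(x_m)$ are nonzero, it has the coordinates
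\begin{equation}
\label{coords}
r_m=\frac{g(x_m)}{a(x_m)}\quad(1\leq m\leq N-1),\qquad \beta=\arg\frac{A_{\rm e}}{A_{\rm o}}.
\end{equation}
The initial state is $(r,\beta)=(0,0)$ and the target is $(0,\pi)$. In particular, full charging requires $g$ to vanish at the $N-1$ points $x_1,\dots,x_{N-1}$ of $(-1,1)$. A hard $\pi$ pulse leaves $r$ unchanged and adds $\pi$ to $\beta$.

\section{A sum rule for the duration of a pulse-sequence}
\label{sec:hard}

An \emph{$n$-pulse sequence} consists of hard pulses of areas $\theta_1,\dots,\theta_n\in(0,\pi)$, separated by free evolutions of durations $\tau_j/J$ with $\tau_j\in(0,\pi)$. Its duration is given by $JT=\sum_j\tau_j$, and
\begin{equation}
\binom ag=e^{-i\theta_nB}e^{-i\tau_{n-1}\sigma_z}\cdots e^{-i\tau_1\sigma_z}e^{-i\theta_1B}\binom10.
\end{equation}
It is convenient to put $h=a-xg$, since $B$ exchanges $g$ and $h$. A pulse thus acts as
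\begin{equation}
(g,h)\mapsto(g\cos\theta-ih\sin\theta,\ h\cos\theta-ig\sin\theta).
\end{equation}
By induction, $a$ and $g$ are polynomials of degrees $n$ and $n-1$ with the same leading coefficient
\begin{equation}
\label{lead}
c=-i(-2)^{n-1}\prod_{j=1}^n\sin\theta_j\prod_{j=1}^{n-1}\sin\tau_j.
\end{equation}
The converse is a form of the standard factorization of Refs.~\cite{SLR,GSLW,Haah}. We include the proof to fix the ranges of the angles.

\begin{lemma}
\label{lem:realize}
Let $a,g$ be polynomials of degrees $n$ and $n-1$, with the same leading coefficient $c$, which satisfy Eq.~\eqref{norm}. Then some $n$-pulse sequence produces $(a,g)$ up to a constant phase factor.
\end{lemma}

\begin{proof}
We have $\deg h\leq n-1$, and Eq.~\eqref{norm} reads $hh^*+gg^*+x(hg^*+gh^*)=1$. The coefficient of $x^{2n-1}$ shows that the coefficient of $x^{n-1}$ in $h$ is $ic\cot\theta$ for some $\theta\in(0,\pi)$. Applying $e^{i\theta B}$ gives $g'$ of degree at most $n-2$, and $h'$ with leading term $icx^{n-1}/\sin\theta$. If $n=1$, then $g'=0$ and $a'$ is a phase factor.

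If $n>1$, the coefficients of $x^{n-1}$ in $a'=h'+xg'$ and of $x^{n-2}$ in $g'$ have equal moduli, by Eq.~\eqref{norm}. Their difference $ic/\sin\theta$ is nonzero. Hence $e^{i\tau\sigma_z}$ makes them equal and nonzero for some $\tau\in(0,\pi)$, and we continue by induction.
\end{proof}

Let $\zeta_1,\dots,\zeta_n$ be the zeros of $a^*$, and put $y_j=\zeta_j^2-1$. Since $P\geq1$ for real $x$ with $|x|\geq1$, no $y_j$ lies in $[0,\infty)$. We may therefore take $\arg y_j\in(0,2\pi)$. We write $\Arg$ for the principal value, so that $|\Arg y_j|\leq\arg y_j$.

\begin{lemma}[Sum rule]
\label{lem:sum}
For every $n$-pulse sequence,
\begin{equation}
\label{sumrule}
\sum_{j=1}^n\arg(\zeta_j^2-1)=2JT+\pi.
\end{equation}
\end{lemma}

\begin{proof}
Equation~\eqref{ends} gives $e^{2iJT}=a^*(1)a^*(-1)=\bar c^{\,2}\prod_jy_j$, and $\bar c^{\,2}<0$ by Eq.~\eqref{lead}. Hence Eq.~\eqref{sumrule} holds modulo $2\pi$. Both sides are continuous on the connected parameter set $(0,\pi)^{2n-1}$, so it suffices to check one point.

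Take all angles equal to $\pi/2$. Then $(a,g)^T$ is proportional to $(B\sigma_z)^n(1,0)^T=(\mathcal T_n,\mathcal U_{n-1})^T$, where $\mathcal T_n$ and $\mathcal U_{n-1}$ are the Chebyshev polynomials. All the $\zeta_j$ lie in $(-1,1)$, and both sides equal $n\pi$.
\end{proof}

A short sequence must therefore have most zeros of $a$ close in angle to the real axis. The next lemma shows that each unexcited momentum works against this, at a cost of $\pi/(4J)$ in time.

\begin{lemma}
\label{lem:count}
For an $n$-pulse sequence, the number $Z$ of zeros of $g$ in the region $\re x^2\leq1$, counted with multiplicity, satisfies $Z\leq4JT/\pi+1$.
\end{lemma}

\begin{proof}
Put $y=x^2-1$ and
\begin{equation}
\label{pf}
p(y)=P(x)P(-x),\qquad f(y)=F(x)F(-x).
\end{equation}
These are polynomials of degree $2n$ in $y$. The zeros of $p$ are the $y_j$ and their conjugates. The polynomial $f$ has $2Z+2$ zeros with $\re y\leq0$, including the double zero at $y=0$.

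We compare the values at $y=s$ and $y=-s$ for $s>0$.
\begin{itemize}
\item At $y=s$, the point $x$ is real and $F(\pm x)\geq0$. Hence $p(s)\geq(1+\sqrt{f(s)})^2\geq1$.
\item At $y=-s$ with $s\leq1$, we have $x\in[-1,1]$. Hence $0\leq p(-s)\leq1$.
\item At $y=-s$ with $s>1$, the point $x$ is imaginary and $F(-x)=\overline{F(x)}$. Hence $0\leq p(-s)\leq(1+\sqrt{f(-s)})^2$.
\end{itemize}
Since $(1+\alpha)/(1+\alpha')\leq\max(1,\alpha/\alpha')$ for positive $\alpha,\alpha'$, it follows that, for all but finitely many $s$,
\begin{equation}
\label{pointwise}
\log\frac{p(-s)}{p(s)}\leq\log^+\left|\frac{f(-s)}{f(s)}\right|
\leq\sum_{f(w)=0}\log^+\left|\frac{s+w}{s-w}\right|.
\end{equation}

We integrate this with the Bode-type identity
\begin{equation}
\int_0^\infty\log\left|\frac{s+w}{s-w}\right|\frac{ds}{s}=\frac{\pi^2}{2}-\pi|\Arg w|\qquad(w\neq0).
\end{equation}
To verify it, scale to $|w|=1$, use $s\to1/s$, and expand the logarithm. This gives the Fourier series $4\sum_{l\text{ odd}}l^{-2}\cos(l\Arg w)$ of the right side.

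The integrand has the sign of $\re w$. Thus the zeros of $f$ with $\re w\leq0$ contribute nothing to the right side of Eq.~\eqref{pointwise}, and each of the other $2n-2Z-2$ zeros contributes at most $\pi^2/2$. We obtain
\begin{equation}
n\pi^2-2\pi\sum_{j=1}^n|\Arg y_j|\leq(n-Z-1)\pi^2.
\end{equation}
The degree $n$ cancels, and the sum rule gives $(Z+1)\pi\leq4JT+2\pi$.
\end{proof}

\section{Lower bound for bounded controls}
\label{sec:bounded}

A bounded control is a limit of pulse-sequences of the same duration. Indeed, the propagator of Eq.~\eqref{two} is $e^{-i\theta(T)B}$ times the propagator of the generator
\begin{equation}
\label{toggle}
Je^{i\theta(t)B}\sigma_ze^{-i\theta(t)B}.
\end{equation}
Approximate $\theta(t)$ uniformly by step functions with $n$ equally spaced jumps, the first at $0$ and the last at $T$, none of them a multiple of $\pi$. Reducing the jumps modulo $\pi$ changes only the overall sign of $(a,g)$. For large $n$ we obtain $n$-pulse sequences of duration $T$ whose polynomials converge, up to this sign, to $(a,g)$ locally uniformly in $x$. We call them the \emph{approximants}.

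Lemma~\ref{lem:count} passes to the limit unless $g$ vanishes identically. That is exactly what happens for a hard $\pi$ pulse, and it is how this pulse escapes the bound. We show that it cannot happen for a nonzero bounded control.

\begin{lemma}
\label{lem:zero}
Suppose that $|u|\leq u_0$ and $\max_t|\theta(t)|\geq\theta_0>0$. Put
\begin{equation}
M=\left\lceil\frac{(J+u_0)T}{\pi}\right\rceil+1,\qquad
z_1=\max\left\{2,\frac{2u_0}{J},\frac{32u_0M^2}{J\theta_0^2}\right\}.
\end{equation}
Then $a^*$ has a zero with $|x|\leq R_0:=2z_1(2JT+\pi)$. In particular, $g\not\equiv0$.
\end{lemma}

\begin{proof}
Changing the sign of $u$ replaces $a(x)$ by $a(-x)$, so we may assume that $\theta$ reaches $+\theta_0$. For real $z\geq1$, put $x=(z+z^{-1})/2$, $\rho=(z-z^{-1})/2$ and
\begin{equation}
w(t,x)=\overline{a(t,x)}+\rho\,g(t,x)=w_1+iw_2.
\end{equation}
Equation~\eqref{two} gives $\dot w=i(J+ux)w-iu\rho\bar w$, that is,
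\begin{equation}
\dot w_1=-(J+uz)w_2,\qquad \dot w_2=(J+u/z)w_1,\qquad w(0,x)=1.
\end{equation}
Let $\varphi(t,x)$ be the continuous argument of $w$ with $\varphi(0,x)=0$. At $z=1$ we have $\varphi(T,1)=JT+\theta(T)\leq(M-1)\pi$.

Now take $z=z_1$, and let $X$ be the corresponding value of $x$. Then $J+u/z\geq J/2$, and $w_2$ solves the Sturm--Liouville equation with quadratic form
\begin{equation}
\mathcal Q[\eta]=\int\left[\frac{\dot\eta^2}{J+u/z}-(J+uz)\eta^2\right]dt.
\end{equation}
There are $M$ consecutive intervals on each of which $\theta$ increases by $d=\theta_0/M$. Each has length at least $d/u_0$. On one of them, let $\eta$ vanish at the ends and equal $1$ except for two linear ramps of length $d/(4u_0)$. Then $\int u\eta^2dt\geq d/2$ and $\int\dot\eta^2dt=8u_0/d$, so
\begin{equation}
\mathcal Q[\eta]<\frac{16u_0}{Jd}-\frac{z_1d}{2}\leq0.
\end{equation}
By Sturm's theory, $w_2$ vanishes inside each of the $M$ intervals. At every zero of $w_2$ the angle $\varphi$ crosses a multiple of $\pi$ upwards. Hence $\varphi(T,X)\geq M\pi$.

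By Eq.~\eqref{norm}, $|\rho g|<|a|$, so the arguments of $w$ and $a^*$ differ by less than $\pi/2$. They agree at $x=1$. The argument of $a^*(x)$ therefore increases by more than $\pi/2$ along $[1,X]$. The same holds for the approximants with large $n$.

Suppose that such an approximant has all $|\zeta_j|>R_0$, and note that $R_0\geq2X$. Along $[1,X]$ the argument of $x-\zeta_j$ changes by at most
\begin{equation}
\frac{4X|\im\zeta_j|}{|\zeta_j|^2}\leq\frac{2X}{R_0}|\Arg\zeta_j^2|\leq\frac{2X}{R_0}|\Arg y_j|.
\end{equation}
By the sum rule the total change is at most $X/z_1\leq1$, a contradiction. Thus the approximants have zeros in $|x|\leq R_0$, and so does their limit. At such a zero $F=-1$, so $g\not\equiv0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:time}(a)]
A control which charges the battery is not zero almost everywhere, so $g\not\equiv0$ by Lemma~\ref{lem:zero}. It has $N-1$ zeros in $(-1,1)$, which lies in the open region $\re x^2<1$. By Hurwitz's theorem, the approximants with large $n$ have at least $N-1$ zeros in this region. Lemma~\ref{lem:count} gives $N-1\leq4JT/\pi+1$.
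\end{proof}

\section{Minimum time for full charging}
\label{sec:full}

We prove Theorem~\ref{thm:time}(b). Fix $T>T_N^+$. We show that hard-pulse sequences of duration at most some $T'<T$ reach a whole neighborhood of the target in $\mathcal M$. The orbit of the dynamics is then open in $\mathcal M$, and Lemma~\ref{lem:soft} of the Appendix supplies a bounded non-negative control which reaches the target exactly.

The zeros of $a^*$ will be placed near a large circle, in the pattern of a Butterworth filter. Four further zeros, which cost almost no time, will adjust the relative phase $\beta$.

\subsection{Choice of zeros}

Let $L=N$ for even $N$ and $L=N+1$ for odd $N$. For small $\delta>0$, and $v$ in the cone $v_1,v_2,v_3>0>v_4$, put
\begin{equation}
q(z)=\prod_{l=1}^4(1+\delta v_lz),\qquad \Phi(z)=z^Lq(z).
\end{equation}
Below, $v$ ranges over a compact segment of the cone, and all estimates are uniform on it. The zeros of $1+\Phi^2$ are not real. They are simple, because $\Phi'$ has only real zeros. As $\delta\to0$, $2L$ of them tend to the roots of $\omega^{2L}=-1$, and the other eight satisfy $\delta z\to-1/v_l$. None is purely imaginary for small $\delta$, since $L$ is even.

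From each conjugate pair select the zero with $\im z^2>0$. The selected zeros $z_1,\dots,z_{L+4}$ are four distant ones, with $\arg z^2\to0$, and $L$ others tending to
\begin{equation}
\label{omegas}
\omega=\pm e^{i(2j-1)\pi/(2L)},\qquad j=1,\dots,L/2.
\end{equation}
When $N\equiv2\pmod4$ we make one exception: the zero near $\omega_0=e^{i(N-1)\pi/(2N)}$ is replaced by its conjugate. The sum of $\arg\omega^2$ over the points \eqref{omegas} is $L\pi/2$, and the exception adds $2\pi/N$. In all cases,
\begin{equation}
\label{cost}
\sum_j\arg z_j^2\longrightarrow2JT_N^++\pi\qquad(\delta\to0).
\end{equation}

The relative phase will be governed by $\Sigma=\sum_jz_j^{-N}$. The distant zeros contribute $O(\delta^N)$. The others solve $zq(z)^{1/L}=\omega$, and Lagrange inversion gives
\begin{equation}
\label{lagrange}
\Sigma=\sum_{\nu=0}^{N-1}\frac{N}{N-\nu}\,S_{N-\nu}\,C_\nu(v)\,\delta^\nu+O(\delta^N).
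\end{equation}
Here $S_l$ is the sum of $\omega^{-l}$ over the selected limit points, and $C_\nu(v)$ is the coefficient of $z^\nu$ in $\prod_l(1+v_lz)^\gamma$, with $\gamma=(N-\nu)/L$.

For the points \eqref{omegas} and $1\leq l\leq N$, summing the geometric series gives
\begin{equation}
S_l=\begin{cases}-2i/\sin[l\pi/(2L)],&l\equiv2\pmod4,\\0,&\text{otherwise}.\end{cases}
\end{equation}
In the exceptional case $\omega_0^{-N}=-i$, and the replacement gives $S_N=0$ and $S_{N-1}=2i\sin[\pi/(2N)]$. The first index $\nu$ with $S_{N-\nu}\neq0$ is therefore
\begin{equation}
\nu=2,\,3,\,1,\,1\quad\text{for}\quad N\equiv0,\,1,\,2,\,3\pmod4.
\end{equation}
For this index $S_{N-\nu}$ is purely imaginary and $0<\gamma<1$.

The polynomial $C_\nu$ takes both signs on the closed cone, and hence on the open one. For odd $\nu$, its values at $(1,0,0,0)$ and $(0,0,0,-1)$ are $\pm\binom\gamma\nu\neq0$. For $\nu=2$ we have $\gamma\geq1/2$, and its values at $(1,0,0,0)$ and $(1,1,1,0)$ are $\binom\gamma2<0$ and $\binom{3\gamma}2>0$.

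Fix a segment in the open cone at whose ends $C_\nu$ has opposite signs. Then fix $\delta$ so small that $\im\Sigma$ has opposite signs at the ends, and $\sum_j\arg z_j^2<2JT+\pi$ on the whole segment.

\subsection{The pulse-sequences}

For large $R$ define
\begin{equation}
\label{gR}
g(x)=2^{1-N}R^{-L}\,\mathcal U_{N-1}(x)\,x^{L-N}q(x/R).
\end{equation}
This polynomial has degree $L+3$ and vanishes at $x_1,\dots,x_{N-1}$. Define $P=1+(x^2-1)gg^*$. As $R\to\infty$, the polynomial $P(Rz)$ tends to $1+\Phi(z)^2$ and has the same degree. Its zeros are therefore simple and not real, and the selection above determines zeros $\zeta_j=R[z_j+o(1)]$ of $P$, one from each conjugate pair.

Put $a=c\prod_j(x-\bar\zeta_j)$, where $c$ is the leading coefficient of $g$. Then $aa^*=P$, so Lemma~\ref{lem:realize} gives a pulse-sequence producing $(a,g)$ up to a phase. By the sum rule, its duration is below $T$ on the whole segment when $R$ is large. The final state has $r=0$.

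The products of $\zeta-x_m$ over even and over odd $m$ are $2^{1-N}[\mathcal T_N(\zeta)-1]$ and $2^{1-N}[\mathcal T_N(\zeta)+1]$, respectively. Equation~\eqref{sectors} thus gives
\begin{equation}
\label{ratio}
\frac{A_{\rm e}^2}{A_{\rm o}^2}=\prod_j\frac{\mathcal T_N(\bar\zeta_j)-1}{\mathcal T_N(\bar\zeta_j)+1}.
\end{equation}
Every factor is close to $1$. Let $\hat\beta$ be half the sum of their principal arguments. Then $\beta\equiv\hat\beta\pmod\pi$, and
\begin{equation}
\hat\beta=2^{1-N}R^{-N}\,[\im\Sigma+o(1)].
\end{equation}
Fix $R$ so large that $\hat\beta$ has opposite signs at the ends of the segment.

Finally, add to $g$ a small complex polynomial $\tilde g$ of degree at most $N-2$, and repeat the construction. The selected zeros are simple, so $a$ and $\hat\beta$ depend smoothly on $(v,\tilde g)$. Equation~\eqref{coords} becomes $r_m=\tilde g(x_m)/a(x_m)$. At $\tilde g=0$ the derivative of $r$ with respect to $\tilde g$ is invertible, by polynomial interpolation.

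The implicit function theorem gives a continuous $\tilde g(v,r)$ producing any sufficiently small $r$, for all $v$ in the segment. For small $r$, the values of $\hat\beta$ at the two ends still have opposite signs and stay away from zero, and the durations stay below some $T'<T$. By the intermediate value theorem, every sufficiently small pair $(r,\hat\beta)$ is attained.

Appending a hard $\pi$ pulse where necessary turns $\beta\equiv\hat\beta\pmod\pi$ into $\beta=\pi+\hat\beta$. We thus reach a neighborhood of the target $(0,\pi)$, which proves Theorem~\ref{thm:time}(b). \qed

\section{Stored energy for a given duration}
\label{sec:energy}

We prove Theorem~\ref{thm:energy}. In this section $C$ denotes absolute constants which may change from line to line. For part (a) we may assume $\varepsilon<1/2$.

\emph{A zero at controlled distance.} In the frame following the control, the Hamiltonian is $e^{i\theta\hat S_x}\hat H_Ie^{-i\theta\hat S_x}$. Its commutator with $\sigma_{jz}$ has norm at most $2J|\theta|$. Returning to the rotating frame changes $\sigma_{jz}$ by at most $|\theta(T)|$ in norm. Hence
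\begin{equation}
0<\braket{\sigma_{jz}}_T\leq-1+(1+2JT)\max_t|\theta(t)|,
\end{equation}
and Lemma~\ref{lem:zero} applies with $\theta_0=1/(1+2JT)$. It gives $R_0\leq K^C$.

The function $p(y)$ of Eq.~\eqref{pf} is now entire, with $p(0)=1$. Let $y_*$ be a zero of least modulus and put $Y=\max(1,|y_*|)$. Then $Y\leq K^C$.

\emph{A growth bound.} We claim that
\begin{equation}
\label{growth}
|p(y)|\leq e^{C\Lambda}\qquad\text{for }|y|\leq5Y.
\end{equation}
If $Y=1$, this follows from Eq.~\eqref{toggle} and $\|e^{i\theta B}\|\leq1+\|B\|$.

If $Y>1$, consider an approximant and write its polynomial as $p(y)=\prod_w(1-y/w)$. Since $p(s)\geq1$ for $s\geq0$, we have $\sum_w\re(1/w)=-p'(0)\leq0$. By the sum rule,
\begin{equation}
\sum_w\frac1{|w|}\leq\sum_w\frac{1-\cos\Arg w}{|w|}\leq\frac{4JT+2\pi}{\min|w|}.
\end{equation}
By Hurwitz's theorem $\min|w|\to Y$, and Eq.~\eqref{growth} follows in the limit.

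\emph{Small values on the physical momenta.} Each sector has weight $1/2$, and an occupied pair carries two domain walls. The mean number of domain walls is therefore $\sum_{m=1}^{N-1}[1-P(x_m)]$. It is at most twice the mean number of down spins. Put $G=1-p$. For $x\in[-1,1]$,
\begin{equation}
0\leq G(x^2-1)\leq[1-P(x)]+[1-P(-x)],
\end{equation}
and consequently $\sum_{m=1}^{N-1}G(-\sin^2k_m)\leq4N\varepsilon$.

Let $d$ be an integer with $N\geq12d$, and divide $[\pi/6,\pi/3)$ into $2d$ equal half-open intervals. Each contains at least $N/(24d)$ of the $k_m$, and hence one at which $G\leq96d\varepsilon$. Using alternate intervals we obtain $d$ such nodes $y=-\sin^2k_m$ in $[-1,0]$, at mutual distances at least $1/(5d)$.

\emph{Interpolation.} Interpolate $G$ at these nodes and evaluate at $y_*$, where $G=1$. Lagrange's formula, with Hermite's remainder on the circle $|y|=5Y$, gives
\begin{equation}
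1\leq96d^2\varepsilon\,(10dY)^{d-1}+\tfrac54\bigl(1+e^{C\Lambda}\bigr)2^{-d}.
\end{equation}
Choose $d=\lceil C_1\Lambda\rceil$, with an absolute constant $C_1$ for which the last term is at most $1/2$. This is allowed when $N\geq C\Lambda$. Since $\Lambda\leq K$, $K\geq2$ and $Y\leq K^C$, we obtain $\varepsilon\geq K^{-C\Lambda}$, which is part (a).

For part (b), apply the same control to the ring obtained by closing the chain. In the frame following the control, both Hamiltonians are sums of nearest-neighbor terms of norm $J/2$. They differ by one bond, at distance at least $N/2-1$ from a central spin. The Lieb--Robinson bound for time-dependent interactions \cite{BHV,NSY} shows that the two expectation values of this spin differ by at most $e^{C\Lambda-N/2}$.

If the chain is fully charged, the ring therefore has $\varepsilon\leq e^{C\Lambda-N/2}$. Either $N<C\Lambda$, or part (a) applies. In both cases $N\leq C\Lambda\log K$. \qed

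\section{Charging with phase control}
\label{sec:phase}

We prove Theorem~\ref{thm:phase}. The argument combines the use of symmetries in local controllability \cite{Sussmann} with the recursion of concatenated decoupling \cite{KL}.

Let $\mathcal G$ be the connected Lie group whose Lie algebra $\mathfrak g$ is generated by $i\hat H_I$, $i\hat S_x$ and $i\hat S_y$. Give it the bi-invariant metric defined by the Hilbert--Schmidt norm. Let $\mathcal R_t\subset\mathcal G$ consist of the products of hard global rotations and free evolutions of total duration at most $t$.

By Krener's theorem (see the Appendix), there is a product of $D=\dim\mathcal G$ exponentials of the three generators whose Jacobian, as a function of the $D$ times, is not identically zero. The Jacobian is analytic. Along a suitable ray $t\tau$, with $\tau_j>0$ and $\sum_j\tau_j=1/2$, it is therefore bounded below by a multiple of $t^s$ for some integer $s\geq0$ and all small $t$. Let $V_0=1+O(t)$ be the product at $t\tau$.

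The first and second derivatives of the product are bounded. The inverse function theorem, applied on a ball about $t\tau$ of radius a small multiple of $t^{s+1}$, shows that $\mathcal R_t$ contains a ball of radius $\kappa t^{2s+1}$ about $V_0$. Here $\kappa>0$ does not depend on $t$.

Put $Q=e^{2\pi i\hat S_z/(N+1)}$. For $X\in\mathfrak g$, let $\bar X$ be the average of $Q^jXQ^{-j}$ over $0\leq j\leq N$. Then $\bar X\in\mathfrak g$. It commutes with $\hat S_z$, because the eigenvalues of $\hat S_z$ differ by integers of modulus at most $N$. Define
\begin{equation}
V_{l+1}=\prod_{j=0}^NQ^jV_lQ^{-j},\qquad X_l=\log V_l=O(t),
\end{equation}
where the constants may depend on $l$. The conjugates of $X_l-\bar X_l$ sum to zero, so the Baker--Campbell--Hausdorff formula gives
\begin{equation}
X_{l+1}=(N+1)\bar X_l+O\bigl(t\,\|X_l-\bar X_l\|\bigr).
\end{equation}
By induction, $X_l-\bar X_l=O(t^{l+1})$.

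The product $V_l$ contains $V_0$ as a factor. Varying this one factor shows that $\mathcal R_{(N+1)^lt}$ contains the ball of radius $\kappa t^{2s+1}$ about $V_l$. Take $l=2s+1$, and then $t$ small. The element $e^{\bar X_l}$ lies inside this ball, and $(N+1)^lt<T$.

This element preserves $\ket{\Downarrow}$ up to a phase, since it commutes with $\hat S_z$. Thus $e^{-i\pi\hat S_x}e^{\bar X_l}$ performs the required transfer and is an interior point of $\mathcal R_{(N+1)^lt}$. By Lemma~\ref{lem:soft}, bounded controls produce it exactly within time $T$. \qed

\section{Examples}
\label{sec:examples}

The sum rule can be checked directly for two $\pi/2$ pulses separated by a time $T=\tau/J$. In this case $a^*=-[x^2e^{i\tau}+(1-x^2)e^{-i\tau}]$. Both zeros have $\zeta^2-1=ie^{i\tau}/(2\sin\tau)$, and the two arguments add up to $\pi+2\tau$.

When $N$ is a multiple of four, the limiting time is approached by an explicit family of hard-pulse sequences. For $\eta>0$ take $g=\mathcal U_{N-1}/\cosh N\eta$ and
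\begin{equation}
\zeta=\pm\cos(\kappa_j-i\eta),\qquad \kappa_j=\frac{(2j-1)\pi}{2N},\qquad j=1,\dots,N/2.
\end{equation}
The values $\mathcal T_N(\zeta)=i(-1)^{j-1}\sinh N\eta$ alternate in sign, so the product \eqref{ratio} equals $1$. Lemma~\ref{lem:realize} gives an $N$-pulse sequence which, after a possible final $\pi$ pulse, charges the ring exactly. Its duration is
\begin{equation}
JT=2\sum_{j=1}^{N/2}\arctan(\tan\kappa_j\coth\eta)-\frac\pi2
\ \longrightarrow\ \frac{(N-2)\pi}{4}\qquad(\eta\to\infty).
\end{equation}
For $N=4$ this gives $JT\approx1.96$ at $\eta=1$ and $JT\approx1.62$ at $\eta=2$, against the limit $\pi/2$.

For bounded controls, Theorem~\ref{thm:time} gives the exact infima $\pi/(2J)$, $3\pi/(2J)$ and $5\pi/(2J)$ for rings of four, eight and twelve spins. For every $N\geq3$, the average power of full charging obeys
\begin{equation}
\frac{N\Omega_z}{2T}\leq\frac{2J\Omega_z}{\pi}\,\frac{N}{N-2}.
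\end{equation}
The right side tends to a constant as $N\to\infty$. It also tends to zero with $J$, although uncoupled spins are charged by a single $\pi$ pulse. A weaker coupling thus makes exact charging slower.

\section{Conclusion}
\label{sec:conclusion}

The residual charging time found for an Ising pair in Ref.~\cite{EPS} grows into a many-body speed limit. With a bounded resonant field along one axis, exact full charging of a uniform Ising ring costs a time $\pi/(4J)$ per spin, up to a bounded total correction, however strong the field is. The infimum is exactly $(N-2)\pi/(4J)$ when $N$ is a multiple of four. On long rings at fixed duration, the missing energy per spin can decrease at most as a power of the field strength. Controlling the phase of the field removes the positive limiting time for every finite Ising network.

We have not determined the exact infimum when $N$ is not a multiple of four, the minimum time at a given finite control bound, or the best exponent in Theorem~\ref{thm:energy}. For open chains our bound still depends logarithmically on the field strength. It would be interesting to remove this dependence, and to learn whether a linear bound holds on lattices without a free-fermion description.

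\appendix
\section{Replacing hard pulses by bounded controls}

We use Krener's theorem in the following form \cite{Krener,AS}. Suppose that a family of analytic vector fields on a manifold of dimension $D$ generates a Lie algebra which spans every tangent space. Given a point and $\delta>0$, there is a composition of $D$ flows of the family, starting from that point, which has rank $D$ as a function of the $D$ times at some choice of positive times with sum below $\delta$. In particular, the set reachable within time $\delta$ has nonempty interior.

\begin{lemma}
\label{lem:soft}
Let $\mathcal O$ be an orbit of the connected Lie group generated by the interaction and the control operators; it may be the group itself. Suppose that every point in a neighborhood of $\xi\in\mathcal O$ is reached from $\xi_0$ by hard pulses and free evolutions of total duration at most $T'$. Then, for every $T>T'$, a bounded piecewise constant control takes $\xi_0$ exactly to $\xi$ within time $T$. With one control and positive pulse areas, the control can be taken non-negative.
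\end{lemma}

\begin{proof}
Apply Krener's theorem at $\xi$ to the time-reversed dynamics, with each control taking the values $0$ and $1$. For small $\delta<(T-T')/2$ this gives a nonempty open subset $\mathcal W$ of the given neighborhood, from every point of which $\xi$ is reached within time $\delta$.

Some hard-pulse sequence of duration at most $T'$ ends in $\mathcal W$. Replace its pulses by sufficiently short rectangular pulses of the same areas. The end point stays in $\mathcal W$, and the duration grows by less than $\delta$. Continuing from this end point to $\xi$ gives the required control.
\end{proof}

\end{document}
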